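# Stable latent dynamics restore the Kolmogorov barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transport problems have slowly decaying Kolmogorov widths. A common remedy is to combine a nonlinear autoencoder with a latent ordinary differential equation (ODE). Lipschitz autoencoders do overcome the barrier, but error estimates for the complete model also require stable latent dynamics. This work determines the cost of that requirement for linear advection. We consider arbitrary Lipschitz encoders and decoders, together with one-sided Lipschitz latent ODEs that follow the encoded solution. For standard classes of initial data in one and two space dimensions, such models are no more accurate than a linear Galerkin method, up to logarithmic factors. For box functions and just two smooth velocities, the best error is $n^{-1/2}$ up to a logarithm, although the autoencoder alone converges exponentially in the latent dimension $n$. For a single front we find the optimal latent dimension, up to logarithms, for every Hölder exponent of the solution curve. It is polylogarithmic exactly when the exponent is at least $1/2$.

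## 1. Introduction

Reduced-order modeling (ROM) replaces a time-dependent partial differential equation (PDE) by a small system that can be solved for many initial conditions, parameters or controls. The accuracy of a linear ROM is limited by the Kolmogorov $n$-width of the solution set. For advection and wave problems this width can decay as slowly as $n^{-1/2}$ [12, 18]. This *Kolmogorov barrier* is the main motivation for nonlinear model reduction [13].

A widely used nonlinear approach encodes the state, evolves the code by an ODE, and decodes the result [7, 9, 15]. Its static part is well understood. Cohen et al. [4] showed that, in a Hilbert space, encoders and decoders with universal Lipschitz constants attain the entropy numbers of any compact set. For solution sets described by a few parameters, these numbers typically decay exponentially.

The dynamic part is less understood. The error bound of Dummer, Ye and Brune [7] for reduced-order neural operator modeling (RONOM) amplifies input errors by a factor of the form $L_De^{L_vt}L_E$. Here $L_D$, $L_v$ and $L_E$ are the Lipschitz constants of the decoder, the latent vector field and the encoder. In this factor $L_v$ can be replaced by the one-sided Lipschitz constant, which may be far smaller. The advection equation has a bounded one-sided constant, and every Galerkin projection inherits it. The authors of [7] propose to study the Kolmogorov width and structure-preserving latent dynamics. This raises a basic question: can a nonlinear model beat the Kolmogorov width while keeping the stability that a linear model has automatically?

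To our knowledge, this question has not been answered. The bounds in [12, 18] concern linear spaces, and those in [4] involve no dynamics. Cuchiero et al. [5] reduce contractive discrete-time systems by random projections. Tomada et al. [22] show that a decoder with a small Lipschitz constant forces large latent trajectories. Osipov [19] observes numerically that regularizing an autoencoder can make stable latent dynamics harder to learn.

This work shows that the answer is negative for standard transport problems, and identifies cases where it is positive. The main contributions are the following.

- **Modeling:** a width $\mathcal E_n$ is introduced for complete encoder–ODE–decoder models with fixed stability constants. It counts the error of both the decoded and the latent trajectory, and places no restriction on network size.
- **Lower bounds:** for box functions and for balls of functions of bounded variation or Nikolskii regularity, Theorem 3.2 gives
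$$c\,(\log n)^{-C}d_n\le \mathcal E_n\le C\,d_n ,$$
where $d_n$ is the Kolmogorov width. Two steady velocities suffice in one dimension, and unsteady velocities are used in two. For causal models with bounded latent states, an algebraic lower bound persists when the latent error is ignored (Theorem 3.4).
- **Thresholds:** a single moving jump with error $\varepsilon$ in $L_q$ needs a latent dimension that is polylogarithmic for $1<q\le2$. Up to logarithms it is $\varepsilon^{-(2q-4)}$ for $2\le q\le4$ and $\varepsilon^{-q}$ for $q\ge4$ (Theorem 3.3).

## 2. The stable reduced-order model

This section describes the PDE and the model class. It then derives two restrictions on stable latent flows, which are turned into error estimates in Section 3. The Euclidean, Frobenius and trace norms are written $|\cdot|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. Positive constants $c,C$ may change from line to line. They never depend on the dimension $n$ or the scale $\delta$.

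### 2.1. Problem statement

On the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, consider
$$\partial_tu+b\cdot\nabla u=0,\qquad u(0)=u_0,\qquad t\in[0,1].\tag{2.1}$$
Let $\mathcal L$ be the set of velocities that are piecewise constant in time, bounded by $1$, and $1$-Lipschitz in space. If $\phi^b_t$ is the flow of $b$, then $u(t)=u_0\circ(\phi_t^b)^{-1}$.

Fix initial conditions $K\subset X=L_2(\mathbb T^d)$ and velocities $\mathcal B\subset\mathcal L$. Let $\mathcal M$ be the set of all resulting states $u(t)$, and let
$$d_n=\inf_{\dim V\le n}\ \sup_{u\in\mathcal M}\operatorname{dist}(u,V).$$
Two conditions on $K$ are used, with the same exponent $\sigma>0$.

**(P)** There is a nonzero $g\in L_2(\mathbb R^d)$, supported in $\{|x|\le1/4\}$, such that $K$ contains the pulses
$$p_{y,\delta}=\delta^{\sigma-d/2}g\big((\cdot-y)/\delta\big),\qquad y\in\mathbb T^d,\quad 0<\delta\le1 .$$

**(R)** The exponent satisfies $\sigma\le1$, and $\|u_0(\cdot+h)-u_0\|\le C|h|^\sigma$ for all $u_0\in K$ and $h\in\mathbb R^d$.

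For example, the indicator functions of arcs of $\mathbb T$, called *boxes*, satisfy both with $\sigma=1/2$.

### 2.2. Overview of the model class

**Definition 2.1.** Let $\gamma\ge1$ and $\omega\ge0$. A *$(\gamma,\omega)$-stable model* of dimension $n$ consists of a $\gamma$-Lipschitz encoder $E:X\to\mathbb R^n$, a $1$-Lipschitz decoder $D:\mathbb R^n\to X$, and a vector field $v_b(z,t)$ for each $b\in\mathcal B$. The fields are locally Lipschitz in $z$, piecewise continuous in $t$, and satisfy
$$\langle v_b(z,t)-v_b(z',t),\,z-z'\rangle\le\omega|z-z'|^2.\tag{2.2}$$
Let $z(t)$ solve $\dot z=v_b(z,t)$ with $z(0)=E(u_0)$. The *error* of the model is
$$\sup\|u(t)-D(z(t))\|+\sup|E(u(t))-z(t)|,$$
with suprema over $u_0\in K$, $b\in\mathcal B$ and $t\in[0,1]$. The two terms are the *prediction error* and the *latent error*. The infimum of the error over such models of dimension at most $n$ is denoted by $\mathcal E_n=\mathcal E_n(\gamma,\omega)$.

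The lower bounds use (2.2) only through the following property of two latent trajectories with the same $b$:
$$t\mapsto e^{-\omega t}|z(t)-z'(t)|\quad\text{is nonincreasing.}\tag{2.3}$$
For $F=|z-z'|^2$, it implies that $F(t)-2\omega t\sup F$ is nonincreasing. Hence the total variation satisfies
$$\operatorname{Var}_{[0,1]}F\le(1+4\omega)\sup F.\tag{2.4}$$

*Remark.* A linear change of the latent variable normalizes the decoder and turns any inner product into the Euclidean one. Thus $\gamma$ stands for $L_EL_D$, and $\omega=L_v$ is always admissible. Condition (2.2) also allows arbitrarily stiff damping and arbitrarily fast rotation.

*Remark.* The latent error is the quantity fitted when an ODE is trained on encoded snapshots. If $E\circ D=\mathrm{id}$, as in model reduction on manifolds [3], it is at most $\gamma$ times the prediction error. Without this term, a model could store the code of $u_0$ next to a clock and leave the solution of the PDE to the decoder. The training objective in [7] contains only the prediction error. That situation is treated in Section 3.4.

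### 2.3. Encoder and decoder

The autoencoder enters the analysis only through the codes of pulses of one width. Let $e_1$ be the first coordinate vector.

**Lemma 2.2.** *Assume (P). Let $\delta\le1/2$ and $\lambda=\delta^\sigma\|g\|$, and consider a $(\gamma,\omega)$-stable model with error $\varepsilon\le\lambda/5$. For the latent trajectory $z$ of $p_{y,\delta}$ with velocity $b$, put $Z^b_t(y)=(z(t)-E(0))/\lambda$ and $Z=Z^b_0$. There is $\theta\in(0,1)$, depending only on $g$ and $\gamma$, such that*
$$|Z|\le\gamma,\qquad|Z(y+\delta e_1)-Z(y)|\ge1,\qquad|Z(y)-Z(y')|\le\tfrac14\ \text{ if }|y-y'|\le\theta\delta.\tag{2.5}$$
*Moreover,*
$$|Z_t^b(y)-Z(\phi^b_ty)|\le\varepsilon/\lambda+\gamma\,m(t),\tag{2.6}$$
*where $m$ is nondecreasing, depends only on $g$, and tends to zero as $t\to0$. The last term is absent if the flow translates the support of the pulse rigidly.*

*Proof.* Each pulse has norm $\lambda$, which gives the first bound. The pulses at $y$ and $y+\delta e_1$ are orthogonal, and each is reconstructed within $\varepsilon$. Their codes are therefore at least $\sqrt2\lambda-2\varepsilon\ge\lambda$ apart. The third bound follows from continuity of translation in $L_2$.

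The transported pulse is the pulse at $\phi_t^by$ with $g$ replaced by $g\circ\Psi$, where
$$\Psi(\xi)=\big((\phi^b_t)^{-1}(\phi^b_ty+\delta\xi)-y\big)/\delta .$$
This map fixes $0$, and $\Psi^{\pm1}-\mathrm{id}$ have Lipschitz constants at most $e^t-1$. Let $m(t)$ be the supremum of $\|g\circ\Psi-g\|/\|g\|$ over all maps with these properties. Approximating $g$ by compactly supported Lipschitz functions shows that $m(t)\to0$. Now (2.6) follows from the bound on the latent error and the Lipschitz bound on $E$. ∎

### 2.4. Latent flow operator

By (2.4), inner products between differences of latent trajectories vary slowly. In a low-dimensional space, however, the codes of many distant pulses must be correlated. These correlations change as soon as the pulses move by one width relative to each other. The next two theorems quantify this conflict.

#### 2.4.1. Two steady velocities

Call $b_0,b_1\in C^2(\mathbb T)$ *independent* if $b_0b_1'-b_0'b_1$ is not identically zero. For positive velocities, this means that they are not proportional. Their flows are denoted by $\phi^0_t$ and $\phi^1_t$.

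**Theorem 2.3.** *Let $b_0,b_1$ be independent, $\gamma\ge1$ and $\theta\in(0,1)$. There are $\eta\in(0,1/5)$ and $c,\delta_0>0$, depending only on these data, with the following property. Let $\delta\le\delta_0$ and $t_0\in(0,1]$, and let $Z:\mathbb T\to\mathbb R^n$ be continuous and satisfy (2.5). For $i=0,1$, let $Z^i_t(y)$ be continuous on $[0,t_0]\times\mathbb T$ with*
$$|Z^i_t(y)-Z(\phi^i_ty)|\le\eta ,$$
*and let every pair $Z^i_t(y),Z^i_t(y')$ satisfy (2.3). Then*
$$n\,(\omega+1/t_0)\ge\frac{c}{\delta\log(1/\delta)}.$$

*Proof.* Put $h=\theta\delta$ and $\Lambda=\omega+1/t_0$. Constants in this proof do not depend on $\omega$ or $t_0$. Choose a closed arc $I$ of length less than $1/4$ on which $b_0$, $b_1$ and $b_0b_1'-b_0'b_1$ have no zero. Let $0\le\chi\le1$ be smooth, supported inside $I$, and equal to $1$ on an arc $I'$.

Fix a smooth probability density $\rho$ supported in $[-1,1]$, let $\rho_h=h^{-1}\rho(\cdot/h)$, and define
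$$Y^i_t=Z^i_t\circ\phi^i_{-t},\qquad f=Z*\rho_h',\qquad f^i_t=Y^i_t*\rho_h',$$
$$G_i(x,y)=\frac1{t_0}\int_0^{t_0}\langle f_t^i(x),f_t^i(y)\rangle\,dt .$$
We bound $\mathcal I=\iint\chi(x)\chi(y)G_0G_1\,dx\,dy$ from both sides.

**Lower bound from the latent dimension.** By (2.5), $|Z*\rho_h-Z|\le1/4$, so $|\int_y^{y+\delta}f|\ge1/2$ for every $y$. If $\delta\le|I'|/2$, the Cauchy–Schwarz inequality on disjoint subarcs of $I'$ gives
$$\int\chi|f|^2\ge\frac{|I'|}{8\delta^2}.$$
Since $|Y_t^i-Z|\le\eta$, we have $|f^i_t-f|\le\|\rho'\|_{L_1}\eta/(\theta\delta)$. Fix $\eta$ so small that the norm of $f^i_t-f$ in $L_2(\chi\,dx)$ is at most a quarter of that of $f$. The $n\times n$ matrix
$$A_{ts}=\int\chi\,f_t^0\,(f_s^1)^\top dx$$
then has trace at least $c\delta^{-2}$. Expanding its Frobenius norm and using $(\operatorname{tr}A)^2\le n\|A\|_F^2$ yields
$$\mathcal I=\frac1{t_0^2}\int_0^{t_0}\!\!\int_0^{t_0}\|A_{ts}\|_F^2\,dt\,ds\ge\frac{c}{n\delta^4}.\tag{2.7}$$

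**Transport inequality for the Gram kernels.** Let $B_i(x,y)=(b_i(x),b_i(y))$ and $L_i=B_i\cdot\nabla$. We suppress the index $i$ in this step. Put
$$H_t(x,y)=|Y_t(x)-Y_t(y)|^2\le M:=4(\gamma+1)^2,$$
and let $H$ be the average of $H_t$ over $[0,t_0]$. By (2.3), $H_{t+s}(\phi_sx,\phi_sy)\le e^{2\omega s}H_t(x,y)$. Averaging gives
$$H(\phi_sx,\phi_sy)\le e^{2\omega s}H(x,y)+Ms/t_0 .$$
Letting $s\downarrow0$ shows that the distribution $\nu=2M\Lambda-LH$ is a nonnegative measure.

Let $\Sigma_R=\{(x,y):\operatorname{dist}(x,y)\le R\}$. Choose a smooth cutoff $\psi(x-y)$ that equals $1$ on $\Sigma_R$, vanishes outside $\Sigma_{2R}$, and has $|\psi'|\le C/R$. Since $b$ is Lipschitz, $|L\psi|\le C$. Therefore
$$\nu(\Sigma_R)\le\iint\big(2M\Lambda\psi+H\operatorname{div}(\psi B)\big)\le C\Lambda R ,$$
and hence $|LH|(\Sigma_R)\le C\Lambda R$.

Set $k=-\frac12\rho_h\otimes\rho_h'$ and $P=H*k$. Since $\int\rho_h'=0$, we have $\partial_xP=G$. As in the commutator lemma of [6], the difference $LP-(LH)*k$ at a point $w\in\mathbb T^2$ equals
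$$\int H(w')\Big[(B(w)-B(w'))\cdot\nabla k(w-w')+\operatorname{div}B(w')\,k(w-w')\Big]dw'.$$
This is bounded by $C(h\|\nabla k\|_{L_1}+\|k\|_{L_1})\le C/h$. Also, the $L_1$ norm of $(LH)*k$ on $\Sigma_R$ is at most $\|k\|_{L_1}|LH|(\Sigma_{R+2h})$. Consequently, for $R\ge h$,
$$|P_i|+h|\nabla P_i|\le\frac Ch,\qquad\int_{\Sigma_R}|L_iP_i|\le\frac{C\Lambda R}{h}.\tag{2.8}$$

**Combining the estimates.** The fields $B_0$ and $B_1$ are transversal on $I\times I$ away from the diagonal. The div–curl estimate in Lemma A.1, applied to $hP_i/C$, turns (2.8) into
$$\mathcal I\le C\Lambda h^{-3}\log(1/h).$$
Comparison with (2.7) proves the theorem. ∎

#### 2.4.2. Unsteady velocities

The next result holds on $\mathbb T^d$ and on $\mathbb R^d$. The case $\alpha=0$ will be used for pulses, and $\alpha>0$ for fronts. The proof combines the block decomposition of the fast multipole method [11] with a robust form of the trace bound for the rank [1].

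**Theorem 2.4.** *Let $0\le\alpha\le1/2$, $\kappa=\min(d,2-4\alpha)$ and $\gamma\ge1$. For $\delta\le\delta_0(d,\gamma)$, put $L=\log_2(1/\delta)$ and $\eta=(26\cdot6^d\gamma^2L)^{-1}$. Let $Z:Q_0=[0,1/4]^d\to\mathbb R^n$ be continuous, with*
$$|Z(y+\delta e_1)-Z(y)|\ge1,\qquad|Z(y)-Z(y')|\le\gamma\max(1,|y-y'|/\delta)^\alpha$$
*whenever the points lie in $Q_0$. For each $b\in\mathcal L$, let $Z^b_t(y)$, $y\in Q_0$, be continuous curves on $[0,1]$ that pairwise satisfy (2.3). Assume that $|Z_t^b(y)-Z(\phi^b_ty)|\le\eta$ whenever the flow moves the ball $B(y,\delta/4)$ by translations within $Q_0$. Then*
$$n\ge\frac{c(d,\gamma)\,\delta^{-\kappa}}{(1+\omega)^2L^5}.$$

*Proof.* Put $J=\eta^{-2}$. Subdivide $Q_0$ dyadically down to a side length $\ell\in[16J\delta,32J\delta)$. For small $\delta$ we have $\ell\le1/8$, and there are at most $L$ levels. Let $S$ consist of the centers of those finest cubes whose integer coordinates are all even. It has $N=(8\ell)^{-d}$ points.

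Define $a(y)=Z(y+\delta e_1)-Z(y)$, so that $1\le|a|\le\gamma$. The matrix
$$G=\big(\langle a(y),a(y')\rangle\big)_{y,y'\in S}$$
has rank at most $n$ and trace at least $N$. We split it into a part $U$ of small trace norm and a part $V$ of small Frobenius norm.

**Decomposition into blocks.** Assign each ordered pair of distinct points of $S$ to the first level at which their closed cubes $Q,Q'$ are disjoint. This partitions the off-diagonal entries into blocks $Q\times Q'$. The parents of $Q$ and $Q'$ intersect, so each cube has at most $6^d$ partners. If the side length is $R$, then $\operatorname{dist}(Q,Q')\ge R$ and $\operatorname{diam}(Q\cup Q')\le CR$. Write $N_Q=\#(S\cap Q)$.

**Estimate of one block.** Use the velocity $\pm\min\{R,\operatorname{dist}(x,Q)\}\,e_1$, starting with the plus sign and switching at the multiples of $\tau=J\delta/R\le1/16$. The cube $Q$ stays fixed. For $y'\in S\cap Q'$, the balls of radius $\delta/4$ around $y'$ and $y'+\delta e_1$ remain in $Q'$. They are translated by $s(t)e_1$, where $s$ is a triangular wave between $0$ and $J\delta$ with period $2\tau$. There are $k\ge1/(4\tau)$ complete periods in $[0,1]$.

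Let $a_t(y)=Z_t^b(y+\delta e_1)-Z^b_t(y)$ and $G_t(y,y')=\langle a_t(y),a_t(y')\rangle$. On the block, define
$$V=\frac1k\sum_{j=0}^{k-1}G_{2j\tau}-\frac1{2k\tau}\int_0^{2k\tau}G_t\,dt,\qquad U=G-V .$$
By polarization, $2G_t(y,y')$ is a signed sum of four squared distances between trajectories. Each of them is at most $C(R/\delta)^{2\alpha}$. Thus (2.4) gives
$$|V(y,y')|\le\frac{\operatorname{Var}G_t(y,y')}k\le C(1+\omega)J(\delta/R)^{1-2\alpha}.\tag{2.9}$$

To estimate $U$, we use that a matrix $(\langle p(y),q(y')\rangle)$ on the block has trace norm at most $\sup|p|\sup|q|\sqrt{N_QN_{Q'}}$. The vectors $a_t(y)$ and $a_t(y')$ lie within $2\eta$ of $a(y)$ and $a(y'+s(t)e_1)$. Hence
$$r_t(y,y')=G_t(y,y')-\langle a(y),a(y'+s(t)e_1)\rangle$$
has trace norm at most $6\gamma\eta\sqrt{N_QN_{Q'}}$. The mean of $a(y'+s(t)e_1)$ over a period telescopes to
$$\bar a(y')=\frac1{J\delta}\int_0^\delta\big[Z(y'+(J\delta+\xi)e_1)-Z(y'+\xi e_1)\big]d\xi ,$$
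so $|\bar a|\le\gamma J^{\alpha-1}\le\gamma\eta$. Since
$$U(y,y')=\langle a(y),\bar a(y')\rangle+\frac1{2k\tau}\int_0^{2k\tau}r_t\,dt-\frac1k\sum_{j=0}^{k-1}r_{2j\tau},$$
this block of $U$ has trace norm at most $13\gamma^2\eta\sqrt{N_QN_{Q'}}$.

**Combining all blocks.** On the diagonal put $U=0$ and $V=G$. On each level, $\sum\sqrt{N_QN_{Q'}}\le6^dN$. The choice of $\eta$ therefore gives $\|U\|_*\le N/2$. If $\Pi$ is the orthogonal projection onto the range of $G$, then
$$N\le\operatorname{tr}(\Pi G)\le\|U\|_*+\sqrt n\,\|V\|_F .$$
The level with side length $R$ contains at most $CN^2R^d$ entries. By (2.9),
$$\frac1{4n}\le\frac{\|V\|_F^2}{N^2}\le\frac{\gamma^4}N+C(1+\omega)^2J^2\sum_RR^d(\delta/R)^{2-4\alpha}.$$
Each summand is at most $\delta^\kappa$, because $\delta\le R\le1$. Moreover, $1/N\le C(J\delta)^d\le CJ^2\delta^\kappa$. The claim follows from $J^2\le CL^4$. ∎

## 3. Error estimates

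The restrictions of Section 2 are now compared with what linear and nonlinear models can achieve. The linear benchmark comes first.

### 3.1. An estimate for linear models

**Theorem 3.1.** *Under (R), the Fourier–Galerkin method is a $(1,d/2)$-stable model of dimension at most $n$ with error at most $Cn^{-\sigma/d}$. Under (P), $d_n\ge cn^{-\sigma/d}$.*

*Proof.* Let $V_N$ be the trigonometric polynomials of degree at most $N$ in each variable, with $N$ maximal subject to $(2N+1)^d\le n$. Take the orthogonal projection $E=P_N$, the inclusion $D$, and $v_b(z)=-P_N(b\cdot\nabla z)$. Then
$$\langle v_b(z),z\rangle=\tfrac12\int(\operatorname{div}b)z^2\le\tfrac d2\|z\|^2 .$$

Put $\delta=1/(N+1)$. Let $\rho$ be a real Schwartz function with integral $1$ and Fourier support in $(-1,1)^d$, and let $\rho_\delta=\delta^{-d}\rho(\cdot/\delta)$. Let $w$ solve (2.1) with initial value $\rho_\delta*u_0$. The flow is uniformly bi-Lipschitz, so (R) gives
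$$\|u(t)-w(t)\|\le C\delta^\sigma,\qquad\|\nabla w(t)\|\le C\delta^{\sigma-1}.$$
The function $\tilde w=\rho_\delta*w$ belongs to $V_N$, lies within $C\delta^\sigma$ of $w$, and satisfies
$$\partial_t\tilde w+b\cdot\nabla\tilde w=\int\rho_\delta(y)\,\big(b(x)-b(x-y)\big)\cdot\nabla w(x-y)\,dy .$$
The right-hand side has norm at most $C\delta^\sigma$. Applying $P_N$ and Grönwall's inequality gives $\|z-\tilde w\|\le C\delta^\sigma$, which bounds the prediction error. The latent error is no larger.

For the second claim, take $2n$ pulses with disjoint supports and $\delta\asymp n^{-1/d}$. The sum of their squared distances to an $n$-dimensional space is at least $n\delta^{2\sigma}\|g\|^2$. ∎

### 3.2. The Kolmogorov barrier for stable models

**Theorem 3.2 (Kolmogorov barrier).** *Assume (P), and let $\gamma\ge1$, $\omega\ge0$ and $n\ge2$.*

*(a) If $d=1$ and $\mathcal B$ contains two independent steady velocities, then*
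$$\mathcal E_n\ge c\,(N\log N)^{-\sigma},\qquad N=2n(1+\omega),$$
*where $c$ does not depend on $\omega$.*

*(b) If $d\ge2$ and $\mathcal B=\mathcal L$, then*
$$\mathcal E_n\ge c\,n^{-\sigma/2}(\log n)^{-1-5\sigma/2}.$$

*Suppose in addition that (R) holds and that $\omega\ge d/2$ is fixed. Then in case (a), and in case (b) with $d=2$,*
$$c\,(\log n)^{-C}d_n\le\mathcal E_n\le C\,d_n,\qquad d_n\asymp n^{-\sigma/d}.$$

*Proof.* Consider a model with error $\varepsilon$, and write $\lambda=\delta^\sigma\|g\|$.

**One dimension.** Take $\theta$ from Lemma 2.2 and $\eta$ from Theorem 2.3. Choose $t_0$ with $\gamma m(t_0)\le\eta/2$. If $\delta$ is small and $\varepsilon\le\eta\lambda/2$, then Lemma 2.2 supplies the hypotheses of Theorem 2.3. Hence $N\ge c_1/(\delta\log(1/\delta))$.

Now take $\delta=c_2/(N\log N)$ with $c_2$ small. Then $\log(1/\delta)\le C\log(1/c_2)\log N$, and the inequality would force $Cc_2\log(1/c_2)\ge c_1$. This fails for small $c_2$. Therefore $\varepsilon>\eta\lambda/2$, which is (a).

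**Higher dimensions.** Use Theorem 2.4 with $\alpha=0$, $\kappa=2$, and $2\gamma$ in place of $\gamma$. If $\varepsilon\le\eta\lambda$, its hypotheses follow from Lemma 2.2. Its conclusion fails for $\delta^2=c_2/(n\log^5n)$ with $c_2$ small. Thus $\varepsilon>\eta\lambda\ge c\delta^\sigma/\log n$, which is (b).

The last statement follows from Theorem 3.1. ∎

*Remark.* Part (a) also gives the cost of leaving the stable class. To reach error $\varepsilon$ for boxes with fixed $\gamma$ and polylogarithmic dimension, the constants $\omega$ and $L_v$ must be at least $\varepsilon^{-2}$ up to logarithms. They enter the amplification factor through an exponential.

*Remark.* Part (a) holds for a single equation without parameters. Let $b=b_0=1/2$ for $t<1/2$, and let $b=b_1$ afterwards, with $b_1\in\mathcal L$ smooth, steady and nonconstant. Every pulse is present undeformed at $t=1/2$. Theorem 2.3 therefore applies with $t_0\le1/2$, $Z^0_t=Z^b_t$ and $Z^1_t(y)=Z^b_{1/2+t}(y-1/4)$.

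### 3.3. Sharp estimates for a single front

The barrier above comes from narrow pulses. A single front behaves differently. Let $u_s$ be the indicator function of $(-\infty,s)$, restricted to $(-3,3)$. Take $K=\{u_s:0\le s\le1\}$, and let $\mathcal B$ be the class $\mathcal L$ on $\mathbb R$. The state $u_s$ evolves into $u_{\phi^b_ts}$.

Let $X$ now be any Banach space in which, for some $A\ge1$ and $0<\alpha<1$,
$$A^{-1}|s-s'|^\alpha\le\|u_s-u_{s'}\|\le A|s-s'|^\alpha,\qquad s,s'\in[-1,2].$$
For $L_q$ with $1<q<\infty$ this holds with $\alpha=1/q$. For $H^r$ with $0\le r<1/2$ it holds with $\alpha=1/2-r$.

Two extension theorems are used. By Kirszbraun's theorem, a Lipschitz map from a subset of a Hilbert space to a Hilbert space extends with the same constant. By a theorem of Lee and Naor [14], a Lipschitz map from a doubling subset of a metric space to a Banach space extends to the whole space. The Lipschitz constant then grows by a factor depending only on the doubling constant.

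**Theorem 3.3.** *Fix $\gamma$ and $\omega$ sufficiently large in terms of $A$ and $\alpha$. Let $n(\varepsilon)\ge1$ be the least dimension of a $(\gamma,\omega)$-stable model with error at most $\varepsilon$. For small $\varepsilon$,*
$$c\,\varepsilon^{-\kappa/\alpha}|\log\varepsilon|^{-C}\le n(\varepsilon)\le C\,\varepsilon^{-\kappa/\alpha}|\log\varepsilon|^4,\qquad\kappa=\begin{cases}1,&\alpha\le1/4,\\2-4\alpha,&1/4\le\alpha\le1/2,\\0,&\alpha\ge1/2.\end{cases}$$

*Proof.* **Lower bound.** Only $\alpha<1/2$ needs an argument. Put $\lambda=\delta^\alpha/(2A)$ and $Z(s)=E(u_s)/\lambda$, and scale the latent trajectories in the same way. If $\varepsilon\le\eta\lambda$, then $|Z(s+\delta)-Z(s)|\ge2-2\eta\ge1$. Theorem 2.4 applies with $2A^2\gamma$ in place of $\gamma$. The condition $\varepsilon\le\eta\lambda$ holds for $\delta^\alpha=C\varepsilon|\log\varepsilon|$, and the bound follows.

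**Latent curve.** The construction combines Assouad's multiscale embedding [2] with random Fourier features [21]. Let $\delta=2^{-J}$ and $M=\sum_{j=0}^J2^{(1-2\alpha)j}$. For $\zeta_1,\dots,\zeta_N\in[1/4,1/2]$, define
$$\Gamma(s)=\Big(2^{-\alpha j}N^{-1/2}e^{\mathrm i2^j\zeta_ks}\Big)_{0\le j\le J,\ 1\le k\le N},\qquad\Phi(y)=\frac2N\sum_k(1-\cos\zeta_ky).$$
Then $\Phi\le4$, $|\Phi'(y)|\le\min(y,1)$ for $y\ge0$, and $\Phi(y)\asymp y^2$ on $[0,3]$. For $r=|s-s'|\le3$, splitting the sum at $2^jr=1$ gives
$$|\Gamma(s)-\Gamma(s')|^2=W(r):=\sum_j2^{-2\alpha j}\Phi(2^jr)\asymp\min(r^{2\alpha},\delta^{2\alpha-2}r^2).\tag{3.1}$$

For $\alpha>1/2$ take $N=1$. For $\alpha\le1/2$ we require
$$|\Phi'(y)|\le C/y+1/M,\qquad1\le y\le3/\delta.\tag{3.2}$$
There are two ways to achieve this, and we use the one with the smaller $N$.

1. Take $N=1/\delta$ and $\zeta_k=\frac14+\frac k{4N}$. The partial sums of $\sin\zeta_ky$ are at most $CN/y$ in modulus, so summation by parts gives (3.2).
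2. Draw $N=\lceil CM^2J\rceil$ frequencies independently and uniformly. The mean of $\Phi'(y)$ is $O(1/y)$, and the deviation from the mean is $1$-Lipschitz in $y$. At a fixed $y$, it exceeds $1/(2M)$ with probability at most $2e^{-N/(8M^2)}$ by Hoeffding's inequality. A union bound over a grid of spacing $1/(2M)$ gives (3.2) with positive probability.

In all cases the real dimension $n=2N(J+1)$ is at most $C\delta^{-\kappa}J^4$.

**Latent vector field.** We claim that $r|W'(r)|\le CW(r)$. In
$$rW'(r)=\sum_j2^{-2\alpha j}\,2^jr\,\Phi'(2^jr),$$
the terms with $2^jr\le1$ contribute at most $CW(r)$. Other terms occur only if $r>\delta$. For $\alpha>1/2$ they contribute at most $r\sum_{2^j>1/r}2^{(1-2\alpha)j}\le Cr^{2\alpha}$. For $\alpha\le1/2$, (3.2) bounds them by $C\sum_{2^j>1/r}2^{-2\alpha j}+r\le Cr^{2\alpha}$. The claim follows from (3.1).

On a time interval where $b$ is steady, set $v(\Gamma(s))=b(s)\Gamma'(s)$ for $s\in[-1,2]$. For $r=s-s'>0$,
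$$\langle v(\Gamma(s))-v(\Gamma(s')),\Gamma(s)-\Gamma(s')\rangle=\tfrac12W'(r)\big(b(s)-b(s')\big)\le\omega_1W(r),$$
where $\omega_1$ depends only on $\alpha$. By (3.1), $v$ is also Lipschitz on the curve, with a constant that may depend on $\delta$. Hence $T=\mathrm{id}+h(v-(\omega_1+1)\mathrm{id})$ is $1$-Lipschitz on the curve for small $h>0$.

Following Minty [16], extend $T$ to $\mathbb R^n$ by Kirszbraun's theorem. Then $(T-\mathrm{id})/h+(\omega_1+1)\mathrm{id}$ is a Lipschitz extension of $v$ that satisfies (2.2) with $\omega=\omega_1+1$. Its trajectory from $\Gamma(s)$, $s\in[0,1]$, is $\Gamma(\phi^b_ts)$.

**Encoder and decoder.** The set $\{u_s\}$ is doubling, with a constant depending on $A$ and $\alpha$. By (3.1), the map $u_s\mapsto\Gamma(s)$ is Lipschitz, and it is bi-Lipschitz for $s\in\delta\mathbb Z\cap[-1,2]$. The constants do not depend on $\delta$. Use the Lee–Naor theorem to extend this map to $E$, and its inverse on the grid to $D$.

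The latent error is zero. Comparison with the nearest grid point gives $\|D(\Gamma(s))-u_s\|\le C\delta^\alpha$. Finally, rescale the latent variable so that $D$ is $1$-Lipschitz, and choose $\delta^\alpha$ comparable to a small multiple of $\varepsilon$. ∎

### 3.4. An estimate for the prediction error alone

Call a model *causal* if $v_b=v_{b'}$ on $[0,t)$ whenever $b=b'$ on $[0,t)$. This is the situation in real-time control. For such models, exponential convergence is impossible even if the latent error is ignored.

**Theorem 3.4.** *Assume (P) and $\mathcal B=\mathcal L$. Every causal $(\gamma,\omega)$-stable model of dimension $n$ whose latent trajectories satisfy $|z(t)|\le2^n$ has prediction error at least $c\,n^{-\sigma(1+2/d)}$.*

*Proof.* Let $k=\lceil C_1n^{2/d}\rceil$, $m=k^d$, $\tau=c_0/n$ and $\delta=\tau/(4k)$. The constants $c_0\le1/2$ and $C_1\ge2$ are chosen below, in this order. Suppose that the prediction error is at most $\lambda/5$, where $\lambda=\delta^\sigma\|g\|$.

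Let $y_1,\dots,y_m$ be the grid of spacing $1/k$. Let $z_i(t)$ be the latent trajectory of $p_{y_i,\delta}$, divided by $\lambda$. For a pattern $a\in\{0,1\}^m$, put
$$\beta_a(x)=\sum_ia_i\min\Big\{\tfrac1{4k},\big(\tfrac1{2k}-\operatorname{dist}(x,y_i)\big)_+\Big\}\,e_1 .$$
A *round* applies $\beta_a$ for a time $\tau$ and then $-\beta_a$ for a time $\tau$. It moves pulse $i$ rigidly by $a_i\delta e_1$ and back. Run $\lfloor1/(2\tau)\rfloor$ rounds with independent uniform patterns, and use zero velocity afterwards.

**A nearly rigid round.** By (2.3) and (2.4), the functions $F_{ij}=|z_i-z_j|^2$ and their variations are bounded by $C$. For each round, let $W$ be the mean over $i,j$ of the absolute change of $F_{ij}$ between its start and its midpoint. Some round has $\mathbb EW\le C\tau$. Fix the earlier patterns so that the conditional expectation obeys the same bound.

Let $A$ and $A_a$ be the $m\times n$ matrices with rows $z_i$ at the start and the midpoint of this round. By causality, $A$ is fixed and $A_a$ depends only on the current pattern $a$. At least $2^{m-1}$ patterns have $W\le2C\tau$. We restrict attention to these.

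Subtract the mean row to obtain $\bar A$ and $\bar A_a$, and let $G=\bar A\bar A^\top$ and $G_a=\bar A_a\bar A_a^\top$. These Gram matrices arise from $-\frac12(F_{ij})$ by centering rows and columns. Hence $\|G_a-G\|_F\le Cm\sqrt\tau$. The difference has rank at most $2n$, so $\|G_a-G\|_*\le Cm\sqrt{n\tau}$.

The Powers–Størmer inequality [20] states that $\|G_a^{1/2}-G^{1/2}\|_F^2\le\|G_a-G\|_*$. Polar decomposition gives $\|\bar A^\top\bar A_a\|_*=\|G^{1/2}G_a^{1/2}\|_*\ge\operatorname{tr}(G^{1/2}G_a^{1/2})$. Therefore
$$\min_{O\in\mathrm O(n)}\|\bar A_a-\bar AO\|_F^2=\operatorname{tr}G+\operatorname{tr}G_a-2\|\bar A^\top\bar A_a\|_*\le Cm\sqrt{c_0}\le\frac m{400}$$
for small $c_0$.

**Counting patterns.** Each $A_a$ thus lies within $\sqrt m/20$ of a rigid image of $A$ whose mean row has norm at most $2^n/\lambda$. Since $\|\bar A\|_F\le C\sqrt m$, these images have a $\sqrt m/20$-net with at most $C^{n^2}(1+2^n/\lambda)^n$ elements.

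Two patterns assigned to the same net point satisfy $\|A_a-A_{a'}\|_F^2\le m/25$. If $a_i\ne a_i'$, the corresponding rows are at least $\sqrt2-2/5\ge1$ apart, because they decode to approximations of orthogonal pulses. So the patterns differ in at most $m/25$ positions. A Hamming ball of this radius has at most $2^{m/2}$ elements. It follows that
$$C_1^dn^2\le m\le Cn\big(n+\log(1/\delta)\big)\le C(1+\log C_1)\,n^2 .$$
This is false for large $C_1$. Hence the prediction error exceeds $\lambda/5\ge c\,n^{-\sigma(1+2/d)}$. ∎

## 4. Examples

This section compares linear spaces, Lipschitz autoencoders without dynamics, and stable models, all with errors in $L_2$. For autoencoders we use the result of [4]: if a set is covered by $2^n$ balls of radius $\varepsilon$, it has a $2$-Lipschitz encoder and decoder of dimension $26n$ with error at most $3\varepsilon$. As independent velocities one may take $b_0=\frac12$ and $b_1=\frac12+\frac1{10}\sin2\pi x$.

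### 4.1. Fronts and boxes

A single jump in $L_2$ has $\alpha=1/2$, exactly the threshold of Theorem 3.3. Stable models therefore break the barrier for the classical moving front.

Boxes form an invariant set that is covered by $C\varepsilon^{-4}$ balls of radius $\varepsilon$, so autoencoders converge exponentially. For constant velocities, stable models also converge faster than any power of $n$ (Appendix B). For the pair $b_0,b_1$, Theorem 3.2 gives $\mathcal E_n\ge c(n\log n)^{-1/2}$. Benchmarks with one front or with constant speeds thus do not reveal the barrier.

### 4.2. Smoothness classes

Let $0<s\le1$, $1\le p<2$ and $\sigma=s-d(1/p-1/2)>0$. Consider the Nikolskii ball
$$K=\big\{u:\ \|u\|_{L_p}\le1,\ \ \|u(\cdot+h)-u\|_{L_p}\le|h|^s\ \text{for all }h\big\}.$$
For $d=s=p=1$ this is a ball of functions of bounded variation. Condition (P) holds with a small smooth $g$, and (R) is the Nikolskii embedding.

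Composition with a bi-Lipschitz flow is bounded on $L_p$ and $W^{1,p}$. By interpolation, $\mathcal M\subset CK$. The entropy numbers of $\mathcal M$ are therefore $O(n^{-s/d})$ [8]. The improvement from $n^{-\sigma/d}$ to $n^{-s/d}$ is the classical advantage of nonlinear approximation. By Theorem 3.2, stable latent dynamics lose all of it for $d=1,2$, up to logarithms.

**Table 1.** Best errors in $L_2$ for fixed, sufficiently large $\gamma$ and $\omega$. Entries in bold are sharp up to logarithms.

| Initial data | Velocities | Kolmogorov width | Autoencoder alone | Stable model |
|---|---|---|---|---|
| One jump | $\mathcal L$ | $n^{-1/2}$ | $O(e^{-cn})$ | $O(e^{-cn^{1/4}})$ |
| Boxes | constants | $n^{-1/2}$ | $O(e^{-cn})$ | $O(e^{-c\sqrt n})$ |
| Boxes | $b_0,b_1$ | $n^{-1/2}$ | $O(e^{-cn})$ | $\boldsymbol{n^{-1/2}}$ |
| Bounded variation, $d=1$ | $b_0,b_1$ | $n^{-1/2}$ | $O(n^{-1})$ | $\boldsymbol{n^{-1/2}}$ |
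| Nikolskii ball, $d=2$ | $\mathcal L$ | $n^{-\sigma/2}$ | $O(n^{-s/2})$ | $\boldsymbol{n^{-\sigma/2}}$ |

## 5. Conclusion

The compressibility of a solution set does not determine the size of a stable reduced model. The energy estimate that Galerkin methods inherit from the PDE restricts how quickly latent codes can move relative to each other. For advection of pulses in one and two dimensions, this restriction restores the Kolmogorov barrier, whatever the architecture or the training method. A model that follows the encoded solution and improves on the linear rate by a power must let $L_EL_D$ or its one-sided Lipschitz constant grow. For a single front, the same mechanism produces sharp thresholds at the Hölder exponents $1/2$ and $1/4$.

## 6. Future work

Several rates remain undetermined. For $d\ge3$, Theorem 3.2(b) does not match the linear upper bound. In two dimensions, the proof uses unsteady velocities. The logarithmic factors and the exponent in Theorem 3.4 are not claimed to be optimal.

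The hypotheses also indicate where the barrier might be avoided. The lower bounds assume time-independent encoders and decoders, and stability in an inner-product norm. They do not cover moving frames, non-Euclidean contraction norms, or latent flows whose Lipschitz bounds do not come from (2.2). It would be useful to know which of these admit discretization error estimates that can be verified from the network.

## Appendix A. The div–curl estimate

The following lemma is a quantitative form of the div–curl argument of Murat and Tartar [17]. See [10] for a related quantitative use. The additional difficulty here is that the two vector fields become parallel on the diagonal. The notation is that of the proof of Theorem 2.3.

**Lemma A.1.** *Let $0<h\le1/4$ and $\Lambda\ge1$. Let $P,Q\in C^\infty(\mathbb T^2)$ satisfy $|P|+h|\nabla P|\le1$, $|Q|+h|\nabla Q|\le1$, and*
$$\int_{\Sigma_R}\big(|L_0P|+|L_1Q|\big)\le\Lambda R\qquad\text{for all }R\ge h.$$
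*Then $\big|\iint\chi(x)\chi(y)P_xQ_x\big|\le C\Lambda h^{-1}\log(1/h)$, where $C$ depends only on $b_0$, $b_1$ and $\chi$.*

*Proof.* Write $r=|x-y|$, $\{P,Q\}=P_xQ_y-P_yQ_x$, and $\Delta=b_0(x)b_1(y)-b_0(y)b_1(x)$. Direct expansion gives
$$\Delta\,P_xQ_x=b_1(y)Q_xL_0P-b_0(y)P_xL_1Q+b_0(y)b_1(y)\{P,Q\}.\tag{A.1}$$
On $I$, the quotient $q=b_1/b_0$ is $C^2$ and $q'\ne0$. Since $\Delta=b_0(x)b_0(y)(q(y)-q(x))$, the function $\Delta/(x-y)$ is $C^1$ and has no zero on $I\times I$.

Let $\vartheta$ be smooth, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. The part of the integral with weight $1-\vartheta(r/h)$ is at most $C/h$. For the remaining part, put
$$\psi=\chi(x)\chi(y)\vartheta(r/h)/\Delta,\qquad\Psi=b_0(y)b_1(y)\psi .$$
These functions vanish for $r\le h$. Because $|L_1(x-y)|\le Cr$, they satisfy
$$|\psi|+|L_1\Psi|\le C/r,\qquad|\Psi_x|\le C/r^2\le C/(hr).$$

Multiply (A.1) by $\psi$ and integrate. For the last term, use
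$$\iint\Psi\{P,Q\}=\iint P\{Q,\Psi\},\qquad b_1(y)\{Q,\Psi\}=Q_xL_1\Psi-\Psi_xL_1Q .$$
The result is bounded by
$$\frac Ch\iint_{I\times I,\ r\ge h}\frac{|L_0P|+|L_1Q|+1}{r}.$$
Each dyadic range of $r$ contributes at most $C\Lambda/h$, and there are at most $C\log(1/h)$ such ranges. ∎

## Appendix B. Boxes with constant velocities

The independence assumption in Theorem 3.2(a) cannot be dropped.

**Theorem B.1.** *For boxes and constant velocities, $\mathcal E_n(3,0)\le Ce^{-c\sqrt n}$.*

*Proof.* A difference $w$ of two boxes takes values in $\{0,\pm1\}$ and has variation at most $4$. With $\langle k\rangle=\max(1,|k|)$, its Fourier coefficients satisfy $|\hat w(k)|\le\|w\|_{L_1}=\|w\|^2$ and $|\hat w(k)|\le1/\langle k\rangle$. Hence $\langle k\rangle|\hat w(k)|^2\le\|w\|^2$.

Fix an integer $M\ge2$, and let $H=\sum_{|k|\le M}1/\langle k\rangle\le C\log M$. Draw $k_1,\dots,k_N$ independently from $\{|k|\le M\}$ with probabilities $1/(H\langle k\rangle)$, and set
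$$\Pi u=\Big(\sqrt{H\langle k_j\rangle/N}\;\hat u(k_j)\Big)_{j\le N}.$$
Then $|\Pi w|^2$ is a sum of independent terms in $[0,H\|w\|^2/N]$. Its mean lies between $\|w\|^2-2/M$ and $\|w\|^2$.

Let $K'$ be the set of boxes with endpoints in $M^{-2}\mathbb Z$. Take $N=\lceil CH\log M\rceil$. Bernstein's inequality and a union bound give a choice of frequencies with
$$\tfrac34\|w\|^2-2/M\le|\Pi w|^2\le\tfrac54\|w\|^2,\qquad w\in K'-K'.$$
Let $E$ be a Kirszbraun extension of $\Pi|_{K'}$. On a maximal $2M^{-1/2}$-separated subset of $K'$, the inverse of $\Pi$ is $2$-Lipschitz. Let $D$ be its Kirszbraun extension.

Every box lies within $C/M$ of $K'$, and $|\Pi w|\le\sqrt H\|w\|$ for all differences of boxes. Hence $|E(u)-\Pi u|$ and $\|D(\Pi u)-u\|$ are at most $CM^{-1/2}$ for every box $u$.

The ODE $\dot z_j=-2\pi\mathrm i\,k_jb\,z_j$ preserves distances and is solved by $\Pi u(t)$. Both errors are therefore at most $CM^{-1/2}$. After rescaling, the model is $(\sqrt5,0)$-stable, and its dimension is $2N\le C\log^2M$. ∎
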